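# Model-free False Data Injection That Stays Stealthy Forever: Optimal Attacks and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Undetectable false data injection is usually built from an exact plant model. An adversary without a model has to probe the plant, and any lasting error in what it learns is eventually exposed. This suggests that keeping the model secret is a defense. We show that, against set-point attacks, it is not. We construct one randomized model-free attack for nonlinear plants with fading memory and Gaussian residual noise. Almost surely, its average cost converges to the global optimum of the undetectable steady-state attack designed with the true model. At the same time, the law of the entire infinite residual record stays within any prescribed total variation distance of its nominal law, even though the detector knows the plant and the attack algorithm. We then find where secrecy does protect, in a basic model of exact trajectory tracking. If the unknown response has smoothness $s$ in $d$ variables, the minimax Kullback–Leibler divergence over $T$ steps grows like $\sum_{k\le T}k^{-2s/(s+d)}$. Permanent stealth along every trajectory is possible if and only if $s>d$. Finally, we show that the adversary's randomness must be private.

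## I. Introduction

A false data injection (FDI) attack alters signals in a control loop in order to move the plant to a harmful state. The most serious attacks leave the monitored residual unchanged. They use injections that the sensors cannot see, and these are determined by the plant model [2]–[5].

### A. Motivation

Luo, Fang, He, Zhao and Paccagnan [1] ask what an adversary can achieve on a nonlinear plant without any model. They steer the output by zeroth-order feedback optimization, and they leave detector constraints and partial observations to future work. With a detector present, the question becomes whether a secret model makes a vulnerable plant safe.

There are two reasons to expect that it does. First, the invisible injections form an unknown set, which can be found only by trying visible ones. Second, this set is never learned exactly. A fixed error produces evidence that grows linearly in time. Even efficient adaptive root finding accumulates a squared error of order $\log T$ [23], which suggests eventual detection. We show that private randomness removes both obstacles.

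### B. Contributions

Table I places the results among earlier work.

**Table I. Guarantees for FDI attacks**

| | Model-based [3]–[5], [7] | Learning-based [12], [13] | Model-free [1] | This paper |
|---|---|---|---|---|
| Prior information | Plant model | Model class | None | None, or rough bounds |
| Stealth | All time | Deception probability or time | Not guaranteed | All time, all detectors |
| Objective | Deviation of the state | Takeover of the loop | Tracking | Optimal undetectable set-point |

The main results are as follows.

- **Secrecy does not protect set-points (Theorem 1).** A model-free attack almost surely attains the optimal undetectable steady-state cost. The problem may be nonconvex, and its feasible set may be disconnected. Given rough bounds on the plant, no detector's lifetime detection probability exceeds its false alarm probability by more than $\varepsilon$. With no bounds at all, the attacked residual law is still absolutely continuous with respect to the nominal one.
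- **A sharp threshold for trajectories (Theorem 2).** For a memoryless plant with an additive sensor channel, we determine the minimax divergence of exact tracking. If $s>d$, the adversary can be $\varepsilon$-stealthy forever. If $s\le d$, there is a trajectory on which a secret plant exposes every attack with probability one.
- **Private randomness is necessary (Theorem 3).** Along a one-parameter family of plants, a persistent attack that is deterministic, or whose seed is disclosed, is almost surely detected on all but countably many plants.

### C. Paper organization

Section II reviews earlier work and Section III states the problem. Section IV designs and analyzes the attack. Section V treats exact tracking. Section VI discusses randomness, defenses and limitations, and Section VII concludes. All proofs are in the Appendix.

## II. Related works

Earlier attacks either use a model or learn from data.

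On the model-based side, Liu *et al.* [2], Pasqualetti *et al.* [3] and Teixeira *et al.* [4] describe undetectable attacks through null spaces and zero dynamics. Smith [5] uses a model to cancel an actuator attack at the sensors. Bai *et al.* [6] measure stealth by a divergence rate. Khazraei and Pajic [7] use the stronger, time-uniform notion adopted here, and give conditions under which an adversary who knows the nonlinear dynamics achieves it. For known Markov decision processes with no invisible actions, Santi *et al.* [8] show that a fixed divergence budget limits the total gain to order $\sqrt T$.

On the data-driven side, Kim *et al.* [9] learn attack subspaces, and Sun *et al.* [10] study the data needed for stealth. Park *et al.* [11] make zero-dynamics attacks robust to model error, with stealth measured by a threshold on the output. Khojasteh *et al.* [12] and Rangi *et al.* [13] study an adversary that eavesdrops and then impersonates the plant. They bound its deception probability and deception time, and they name attacks that alternate learning and exploitation as an open direction. Their information pattern differs from ours, so our results do not contradict theirs. Recent papers study identification for covert attacks [14] and generative model-free attacks [15]. Flipping the sign of the residual also needs no model [16], but it requires reading and overwriting the current residual, which our adversary cannot do. We know of no earlier result that combines an unknown plant, optimal cost, and stealth against all detectors for all time.

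We borrow several tools. Hiding a pulse by a secret delay comes from covert communication [17], [18], and covert probing is studied in [19]. Our holding law is the Robbins–Monro recursion [20]. The independence of its outputs under a Gaussian start is known from the Schalkwijk–Kailath code [21] and from recursive residuals [22]. The determinant bound in Appendix F follows [24], [25]. We use none of the estimates in [1].

## III. Problem formulation

### A. System model & adversary model

Let $\mathcal U\subset\mathbb R^p$ be compact and convex, with $0$ in its interior. An example is the energy constraint $\theta^{\mathrm T}\theta\le R$ of [1]. The adversary injects $\theta_k\in\mathcal U$, with $\theta_k=0$ for $k<0$. Write $\theta^k=(\theta_k,\theta_{k-1},\dots)$. The closed loop produces

$$z_k=H(\theta^k)+e_k\in\mathbb R^q,\qquad y_k=G(\theta^k)+\nu_k\in\mathbb R^{q'}. \tag{1}$$

Here $z_k$ is the normalized residual watched by the detector, and $y_k$ is the adversary's measurement of the output it wants to steer. The state is not observed. We write $|\cdot|$ for Euclidean and operator norms.

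An *attack* is a measurable rule $\theta_k=\pi_k(\omega,z_{<k},y_{<k})$, where the private seed $\omega$ is independent of the noise. It is *model-free* if the rule does not depend on $H$ or $G$. Fix $L\ge1$ and $\rho\in(0,1)$.

**Assumption 1.** $H(0,0,\dots)=0$. For $F\in\{H,G\}$ and all $\mathcal U$-valued sequences,
$$|F(\theta^k)-F(\tilde\theta^k)|\le L\sum_{i\ge0}\rho^i|\theta_{k-i}-\tilde\theta_{k-i}|.$$

**Assumption 2.** The noise $e_k\sim\mathcal N(0,I_q)$ is independent of $(e_i,\nu_i)_{i<k}$. Also $\mathbb E\nu_k=0$ and $\sum_i|\mathbb E\,\nu_k^{\mathrm T}\nu_i|\le L$ for all $k$.

The steady-state maps are $h(\theta)=H(\theta,\theta,\dots)$ and $g(\theta)=G(\theta,\theta,\dots)$. Both are $L/(1-\rho)$-Lipschitz. Telescoping in Assumption 1 gives

$$|H(\theta^k)-h(\theta_k)|\le\frac{L}{1-\rho}\sum_{i\ge0}\rho^i|\theta_{k-i}-\theta_{k-i-1}|, \tag{2}$$

and the same holds for $G$ and $g$.

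**Assumption 3.**

1. The Jacobian $Dh$ exists and is $L$-Lipschitz on $\mathcal U$.
2. Suppose $|h(\theta)|\le1/L$. Then each singular value of $Dh(\theta)$ is $0$ or at least $1/L$. If the closed ball of radius $L|h(\theta)|$ about $\theta$ lies in $\mathcal U$, it contains a zero of $h$.
3. Each zero of $h$ in $\mathcal U$ is a limit of zeros in the interior of $\mathcal U$.

**Remark 1.** Assumption 1 holds for a closed loop $x_{k+1}=f(x_k)+\Gamma\theta_k$ started at equilibrium, when $f$ is a contraction in some norm and the outputs are Lipschitz. Assumptions 1 and 2 also cover stable linear Gaussian loops with process noise, with $z_k$ the whitened Kalman innovation and $y_k$ a sensor reading. Assumption 3 holds, for some $L$, for every linear $h$. By the constant rank theorem and compactness, its first two items hold for some $L$ whenever $h$ is $C^2$ near $\mathcal U$ and $Dh$ has constant rank near each zero.

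### B. Problem formulation

Let $P$ be the law of the infinite sequence $(z_k)_{k\ge0}$ under attack, and let $P_0$ be the law of white noise $(e_k)_{k\ge 0}$. An attack is *$\varepsilon$-stealthy* if
$$\mathrm{TV}(P,P_0):=\sup_E|P(E)-P_0(E)|\le\varepsilon.$$
Then, for any detector, the probability of ever raising an alarm exceeds the probability of ever raising a false alarm by at most $\varepsilon$. The detector may depend on $H$, $G$ and $\pi$.

The adversary has a known $L$-Lipschitz cost $\Phi(\theta,y)$, such as $|y-\bar y|+\theta^{\mathrm T}Q\theta$ in [1]. Put $\phi(\theta)=\Phi(\theta,g(\theta))$. Our benchmark is the problem of [1] with an exact undetectability constraint:

$$\mathcal P:\qquad \Phi^*=\min\{\phi(\theta):\ \theta\in\mathcal U,\ h(\theta)=0\}.$$

Even an adversary that knows the plant cannot beat $\Phi^*$, in the following sense.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and consider any attack. Almost surely on the event that $T^{-1}\sum_{k<T}|z_k|^2\to q$ and $T^{-1}\sum_{k<T}|\theta_k-\theta_{k-1}|\to0$,*
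$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\Phi(\theta_k,G(\theta^k))\ge\Phi^*.$$
*If $H$ and $G$ are linear and $\Phi$ is convex, the second condition can be dropped.*

The first condition has $P_0$-probability one, so it holds almost surely whenever $P\ll P_0$.

## IV. Model-free stealthy attack design

We first give three facts about Gaussian observations, then the attack, and then its analysis.

### A. Preliminaries

Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence.

**Lemma 1.** *Consider two finite-horizon laws $\mathsf P,\mathsf P'$ of $(\omega,z)$, with seed marginals $\mathsf P_\omega,\mathsf P'_\omega$. Given $(\omega,z_{<k})$, let $z_k$ have law $\mathcal N(\bar z_k,I)$ under $\mathsf P$ and $\mathcal N(\bar z_k',I)$ under $\mathsf P'$. Then*
$$2\,\mathrm{TV}(\mathsf P,\mathsf P')^2\le D(\mathsf P'\|\mathsf P)=D(\mathsf P'_\omega\|\mathsf P_\omega)+\tfrac12\,\mathbb E'\sum_k|\bar z_k-\bar z'_k|^2.$$

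**Lemma 2.** *Let $(\mu_k)_{k\in\mathbb Z}$ be deterministic, and let $\tau$ be uniform on $\{0,\dots,N-1\}$ and independent of the noise. On any finite window, the law of $(\mu_{k-\tau}+e_k)$ is within total variation $\|\mu\|_1\exp(\|\mu\|_2^2/2)/\sqrt N$ of white noise.*

**Lemma 3.** *Let $0<\eta\le1$. Let $u_0\sim\mathcal N(0,\eta I_r)$ and $\epsilon_0,\epsilon_1,\ldots\sim\mathcal N(0,I_r)$ be independent. Define*
$$\zeta_i=u_i+\epsilon_i,\qquad u_{i+1}=u_i-\frac{\zeta_i}{\eta^{-1}+i+1}.$$
*Then $u_i\sim\mathcal N(0,I_r/(\eta^{-1}+i))$, and the $\zeta_i$ are independent. The divergence of the whole sequence $(\zeta_i)$ from white noise is at most $r\eta/2$.*

Lemma 3 is how the $\log T$ obstacle is avoided. The cumulative error $\sum_{i<T}\mathbb E|u_i|^2$ still grows like $r\log T$. But an observer who does not know $u_0$ cannot correlate the residual with this error. It sees only an excess variance of order $1/i$, which is square summable.

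### B. Attack strategy design

The attack runs in consecutive epochs $j=j_0,j_0+1,\dots$, with $j_0\ge1$. Epoch $j$ uses a positive integer $a\le j$ and the parameters

$$\eta=2^{-j},\qquad m=aj,\qquad N=2^{a^2j},\qquad n=N^4.$$

In the *growing schedule*, $a=j$. In the *fixed schedule*, $a\le j_0$ is constant. An epoch consists of frames. Time restarts at $0$ in each frame, and each frame uses a fresh secret delay $\tau$, uniform on $\{0,\dots,N-1\}$. The injection is zero unless stated otherwise.

**Step 1: Probe at secret times.** For each point $\theta$ of the grid $\eta^2\mathbb Z^p\cap\mathcal U$, run $\eta^{-2p-5}$ frames of length $3N$. In each frame, inject $\theta$ at times $\tau,\dots,\tau+m-1$, and record $z$ and $y$ at the last of these times. Let $\hat h(\theta)$ and $\hat g(\theta)$ be the averages of the records.

**Step 2: Select a target and a gain.** Call a grid point a candidate if $|\hat h(\theta)|\le\eta$ and $\mathrm{dist}(\theta,\partial\mathcal U)\ge\eta^{1/4}$. Let $\hat\theta$ minimize $\Phi(\theta,\hat g(\theta))$ over the candidates.

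Let $\hat J$ be the forward-difference Jacobian of $\hat h$ at $\hat\theta$, with step $\eta$. Let $A\Sigma V^{\mathrm T}$ be the part of its singular value decomposition with singular values above $\sqrt\eta$, and let $r$ be their number. Put $B=V\Sigma^{-1}$, so that $A^{\mathrm T}A=I_r$ and $\hat JB=A$. If there is no candidate, take $\hat\theta=0$ and $r=0$. When $r=0$, the terms involving $A$ and $B$ are absent.

**Step 3: Hold the target from a random start.** Run one frame of length $n+3N$. Inject $\hat\theta$ at times $\tau,\dots,\tau+m-1$. Draw a secret $w_0\sim\mathcal N(0,\eta I_r)$. At the *holding times* $k=\tau+m+i$, $0\le i<n$, apply

$$\theta_k=\Pi_{\mathcal U}[\hat\theta+Bw_i],\qquad w_{i+1}=w_i-\frac{A^{\mathrm T}z_k}{\eta^{-1}+i+1}, \tag{3}$$

where $\Pi_{\mathcal U}$ is the Euclidean projection.

Every frame ends with at least $N$ zero injections. The deliberate error $w_0$ has size $\sqrt\eta$. It therefore masks the estimation error, which has size $\eta$ and which the detector may know.

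### C. Performance analysis

In this section and its proofs, $C$ and $a_0$ are constants that depend only on $p,q,q',\mathcal U,L,\rho$. The value of $C$ may change from line to line. The next three lemmas hold under Assumptions 1–3 for every epoch with $a_0\le a\le j$, once $a_0$ is large enough.

**Lemma 4.** *Given the past, the residual in each probing frame is within total variation $e^{Cm}/\sqrt N$ of white noise. These bounds sum to at most $C\eta$ over the epoch.*

Let $\mathcal E$ be the event that $|\hat h-h|\le\eta^2$ and $|\hat g-g|\le\eta^2$ on the whole grid. Let $\Phi^*_j$ be the minimum of $\phi$ over the zeros of $h$ at distance at least $2\eta^{1/4}$ from $\partial\mathcal U$.

**Lemma 5.** *The event $\mathcal E$ has probability at least $1-C\eta$. On $\mathcal E$ there is $w^*\in\mathbb R^r$ such that $\theta^*=\hat\theta+Bw^*$ lies in $\mathcal U$ and*
$$h(\theta^*)=0,\qquad |w^*|\le C\eta,\qquad |B|\le 2L,\qquad |Dh(\theta^*)B-A|\le C\eta.$$
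*Moreover, on $\mathcal E$ we have $\Phi^*-C\eta\le\phi(\hat\theta)\le\Phi_j^*+C\eta$.*

**Lemma 6.** *Condition on any past in $\mathcal E$. The residual in the holding frame is within total variation $C\eta^{1/4}$ of white noise. With probability at least $1-C\eta^{1/4}$, we have $\max_{i<n}|w_i|\le\eta^{1/4}$.*

We measure performance by the optimality gap
$$\mathrm{Gap}_T=\frac1T\sum_{k<T}\big|\Phi(\theta_k,G(\theta^k))-\Phi^*\big|.$$

**Theorem 1.** *Let Assumptions 1–3 hold. Run Steps 1–3 with the growing schedule and any $j_0$, or with a fixed schedule with $a\ge a_0$.*

1. *$P\ll P_0$, and $\mathrm{Gap}_T\to0$ almost surely.*
2. *If $j_0\ge a_0$, then $\mathrm{TV}(P,P_0)\le C2^{-j_0/4}$.*
3. *With the fixed schedule, if $\mathcal P$ has a minimizer in the interior of $\mathcal U$, then $\mathrm{Gap}_T=O(T^{-1/(16a^2)})$ almost surely.*

By part 2, for each $\varepsilon>0$ a single attack is $\varepsilon$-stealthy and asymptotically optimal on all plants with given $L$ and $\rho$. Optimality holds with probability one, so the stealth does not come from attacking only with small probability.

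The growing schedule with $j_0=1$ uses neither $L$ nor $\rho$. Part 1 then says that, on each plant, the best detection probability tends to zero with the lifetime false alarm probability.

## V. Smoothness effects on exact trajectory tracking

In each epoch of Section IV, the adversary must null one unknown vector. Following a general trajectory exactly requires it to null an unknown function. We now determine when that is possible.

### A. Problem reformulation

We use the covert structure of [5] for a memoryless plant. Through the actuators, the adversary forces the operating point along a prescribed sequence $\bar y_k$ in the torus $\mathbb T^d$. It also adds a signal $c_k\in\mathbb R$ to the sensor, so that

$$z_k=b(\bar y_k)+c_k+e_k,\qquad e_k\sim\mathcal N(0,1)\ \text{i.i.d.} \tag{4}$$

The signal $c_k$ may depend on the seed, the trajectory and $z_{<k}$, and it has no amplitude limit. The detector knows $b$. The adversary knows only that $b\in\mathcal B_s$, where $s>0$.

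The class $\mathcal B_s$ consists of the functions $b=\sum_{j\ge0}b_j$ with $b(0)=0$ and $\|b_j\|_\infty\le2^{-js}$. Here $b_j$ is a real trigonometric polynomial whose frequencies satisfy $|\ell|\le2^{j+1}$, and also $|\ell|\ge2^{j-1}$ if $j\ge1$. This is a ball in the Hölder–Zygmund space, which is the usual Hölder space when $s$ is not an integer. We use the standard fact [26] that its norm is equivalent to
$$\|b\|_\infty+\sup_{t\ne0}|t|^{-s}\|\Delta_t^Mb\|_\infty,$$
where $\Delta_t^M$ is the difference of any fixed integer order $M>s$.

A *preamble* is a period of fixed finite length, before the trajectory starts, in which the adversary chooses both inputs freely. The detector observes it too. Let $P_b$ be the residual law and $P_b^T$ its restriction to the first $T$ steps.

### B. Attack strategy design

The adversary secretly draws a centered Gaussian process $\xi$ with covariance
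$$K(x,x')=\sum_{\ell\in\mathbb Z^d}\kappa_\ell\, e^{2\pi\mathrm i\,\ell\cdot(x-x')},\qquad \kappa_\ell=(1+|\ell|)^{-(s+d)}.$$
After step $i$ it can compute
$$o_i=z_i-c_i+\xi(\bar y_i)=(b+\xi)(\bar y_i)+e_i.$$
Let $\hat o_k$ be the linear function of $o_{<k}$ that equals $\mathbb E[o_k\mid o_{<k}]$ when $b=0$. The attack is

$$c_k=\xi(\bar y_k)-\hat o_k. \tag{5}$$

As in Step 3, the adversary adds a secret error of its own and then learns the sum as though it knew neither part.

### C. Minimax detectability

Define
$$\Psi(T)=\sum_{k=1}^Tk^{-2s/(s+d)}\asymp\begin{cases}T^{(d-s)/(d+s)},&s<d,\\ \log (T+1),&s=d,\\ 1,&s>d.\end{cases}$$

**Theorem 2.** *There are constants $c,C>0$ and a trajectory $\bar y^\circ$, depending only on $s$ and $d$, with the following properties.*

1. *For every trajectory and every $T$, attack (5) satisfies $\sup_{b\in\mathcal B_s}D(P_b^T\|P_0^T)\le C\Psi(T)$.*
2. *On $\bar y^\circ$, every attack without a preamble satisfies $\sup_{b\in\mathcal B_s}D(P_b^T\|P_0^T)\ge c\Psi(T)-C$ for every $T$.*
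3. *If $s>d$, then for each $\varepsilon>0$ some attack with a preamble is $\varepsilon$-stealthy for all $b\in\mathcal B_s$ and all trajectories.*
4. *If $s\le d$, there are a probability distribution on $\mathcal B_s$ and, for each $b$ and $\alpha>0$, a detector with lifetime false alarm probability at most $\alpha$, with the following property. Every attack on $\bar y^\circ$, with or without a preamble, is detected in finite time with probability one for almost every $b$.*

**Remark 2.** For a deterministic attack, the divergence equals half the expected cumulative squared prediction error. Attack (5) escapes this identity. When $s>d$, it learns an infinite-dimensional model forever while giving the detector only a bounded amount of evidence.

## VI. Discussion

Both attacks rely on a secret seed, and this cannot be avoided. Let $H$ satisfy Assumption 1, let $\psi:\mathcal U\to\mathbb R^q$ be Lipschitz with $\psi(0)=0$, and consider the plants
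$$H_\beta(\theta^k)=H(\theta^k)+\beta\psi(\theta_k),\qquad\beta\in\mathbb R.$$
The adversary may know everything except $\beta$.

**Theorem 3.** *Let Assumption 2 hold. Consider an attack $\theta_k=\pi_k(\omega,z_{<k})$ whose seed is known to the detector. For each $\alpha\in(0,1)$ and each $\beta$ there is a detector with lifetime false alarm probability at most $\alpha$, such that*
$$\sum_{\beta\in\mathbb R}\mathbb P_\beta\Big(\text{no alarm is ever raised and }\sum_k|\psi(\theta_k)|^2=\infty\Big)\le\frac1\alpha.$$
*In particular, all but countably many terms are zero.*

For example, let $z_k=\beta\theta_k^{(1)}+\theta_k^{(2)}+e_k$ with $\beta\in[1,2]$, and let the goal be to keep $\theta^{(1)}$ away from zero. Every deterministic attack that does so is caught for all but countably many $\beta$. By Theorem 1, one randomized attack is optimal and $\varepsilon$-stealthy for every $\beta$.

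For a defender, Theorem 1 and Proposition 1 show that long-run exposure to set-point attacks is the number $\Phi^*$, whether or not the model is secret. Protection must come from sensors that remove the harmful zeros of $h$, or from measures outside model (1), such as secret changes of the plant over time.

The results have limits. They concern what is possible in principle: the grid is exponential in $p$, the epochs are very long, and the exponent in Theorem 1 is not optimized. Secrecy may therefore still buy a great deal of time. Nonlinear plants in which the injection changes the law of the residual noise are not covered. On a nonlinear plant, rapidly varying injections may beat the steady-state benchmark. Theorem 2 is proved only for structure (4), where the gain of the sensor channel is known.

## VII. Conclusion

An adversary with private randomness and no model can match the best undetectable set-point attack while remaining stealthy for all time. For exact tracking under (4), secrecy protects the plant against some trajectory precisely when the smoothness does not exceed the dimension. The best convergence rate in Theorem 1, and the tracking threshold when the compensating gain is also unknown, remain open.

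## Appendix

### A. Proof of Proposition 1

The sequence $H(\theta^k)$ is bounded and predictable. The strong law for martingales gives $T^{-1}\sum_{k<T}(|z_k|^2-|H(\theta^k)|^2)\to q$ almost surely. Under the first condition, the time average of $|H(\theta^k)|$ therefore tends to zero. By compactness, for each $\delta>0$ there is $C_\delta$ such that

$$\phi\ge\Phi^*-\delta-C_\delta|h|\quad\text{on }\mathcal U. \tag{6}$$

Under the second condition, (2) shows that the time averages of $|h(\theta_k)|$ and $|G(\theta^k)-g(\theta_k)|$ tend to zero. Average (6) over time and let $\delta\to0$.

In the linear case, let $\bar\theta_T$ be the average injection. The averages of $H(\theta^k)$ and $G(\theta^k)$ are $h(\bar\theta_T)+O(1/T)$ and $g(\bar\theta_T)+O(1/T)$. Thus $h(\bar\theta_T)\to0$, and by Jensen's inequality the average cost is at least $\phi(\bar\theta_T)-O(1/T)$. Apply (6). ∎

### B. Proofs of Lemmas 1–4

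*Lemma 1.* This is Pinsker's inequality, followed by the chain rule and the formula for the divergence between Gaussians with equal covariance. ∎

*Lemma 2.* Put $\gamma_t=\sum_k|\mu_k||\mu_{k+t}|$. Then $\gamma_t\le\|\mu\|_2^2$ and $\sum_t\gamma_t=\|\mu\|_1^2$. With inner products taken over the window, the chi-square divergence of the mixture from white noise is
$$\frac1{N^2}\sum_{\tau,\tau'}\big(e^{\langle\mu_{\cdot-\tau},\mu_{\cdot-\tau'}\rangle}-1\big)\le\frac1N\sum_t\gamma_te^{\gamma_t}\le\frac{\|\mu\|_1^2\,e^{\|\mu\|_2^2}}N.$$
Total variation is at most the square root of this quantity. ∎

*Lemma 3.* Put $t=\eta^{-1}+i$. Suppose that $u_i\sim\mathcal N(0,I/t)$ is independent of $\zeta_{<i}$, as holds for $i=0$. Then $\zeta_i$ and $u_{i+1}=(tu_i-\epsilon_i)/(t+1)$ are jointly Gaussian, and the pair is independent of $\zeta_{<i}$. Their covariances are $(1+1/t)I$ and $I/(t+1)$. Their cross-covariance is $(t\cdot t^{-1}-1)I/(t+1)=0$. This completes the induction. The divergence is
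$$\frac r2\sum_t\Big(\frac1t-\log\Big(1+\frac1t\Big)\Big)\le\frac r4\sum_t\frac1{t^2}\le\frac{r\eta}2. \qquad ∎$$

*Lemma 4.* Earlier frames change the mean at time $k$ of the current frame by at most $C\rho^{N+k}$. By Lemma 1, removing their effect costs $C\rho^N\le C/\sqrt N$ in total variation. The remaining mean is $\mu_{k-\tau}$, where $\mu$ is the response from rest to a pulse of length $m$.

By Assumption 1, $|\mu_k|\le C$ during the pulse and $|\mu_k|\le C\rho^{k-m}$ afterwards. So $\|\mu\|_1$ and $\|\mu\|_2^2$ are at most $Cm$, and Lemma 2 gives the first claim. There are at most $C\eta^{-4p-5}$ probing frames. The sum of the bounds is thus at most $C2^{j(4p+5+Ca-a^2/2)}$, which is at most $C\eta$ for $a\ge a_0$. ∎

### C. Proof of Lemma 5

Take $a_0$ so large that $\rho^{a_0}\le1/8$, which gives $\rho^m\le\eta^3$. Since $j\ge a_0$, we may also assume that $\eta$ is as small as needed.

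*Accuracy.* The noiseless part of each record is within $C\rho^m\le\eta^2/2$ of its steady-state value. The recording times are independent of the noise. By Assumption 2, each noise average therefore has mean square at most $C\eta^{2p+5}$. Chebyshev's inequality and a union bound over at most $C\eta^{-2p}$ grid points give $\mathbb P(\mathcal E^c)\le C\eta$. From now on assume $\mathcal E$.

*Selection.* The grid point nearest to a minimizer for $\Phi_j^*$ has $|\hat h|\le C\eta^2\le\eta$, so it is a candidate. Hence $\phi(\hat\theta)\le\Phi_j^*+C\eta$. Since $|h(\hat\theta)|\le2\eta$, Assumption 3 gives a zero $\theta^\circ$ with $|\theta^\circ-\hat\theta|\le2L\eta$. Hence $\phi(\hat\theta)\ge\Phi^*-C\eta$.

*Rank.* By Taylor's theorem, $|\hat J-Dh(\hat\theta)|\le C\eta$. So each singular value of $\hat J$ is either at most $C\eta<\sqrt\eta$ or at least $1/(2L)>\sqrt\eta$. In particular $|B|\le2L$.

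Let $x_t=\theta^\circ+t(\hat\theta-\theta^\circ)$ for $0\le t\le1$, and choose $C_1$ with $|h(x_t)|\le C_1\eta$. All points $x_t+Bw$ with $|w|\le3C_1\eta$ lie within $C\eta$ of $\hat\theta$. At these points $|h|\le1/L$ and $|Dh-\hat J|\le C\eta$. By Assumption 3 and $\hat JB=A$, they satisfy

$$\operatorname{rank}Dh=r,\qquad|Dh\,B-A|\le C\eta. \tag{7}$$

*An exact zero.* By (7), the map $w\mapsto w-A^{\mathrm T}h(x_t+Bw)$ is a $\frac12$-contraction of the ball $|w|\le3C_1\eta$ into itself. Its fixed point $w(t)$ satisfies $|w(t)|\le2C_1\eta$ and $w(0)=0$. It is $C^1$ in $t$ by the implicit function theorem.

Along $\gamma(t)=x_t+Bw(t)$ we have $A^{\mathrm T}h(\gamma)=0$, so $A^{\mathrm T}Dh(\gamma)\gamma'=0$. By (7), both $Dh$ and $A^{\mathrm T}Dh$ have rank $r$, so they have the same kernel. Thus $(h\circ\gamma)'=0$ and $h(\gamma(1))=h(\theta^\circ)=0$. Take $w^*=w(1)$. ∎

### D. Proof of Lemma 6

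After conditioning, $\hat\theta,A,B,w^*,\theta^*$ are fixed. Put $u_i=w_i-w^*$. In this proof we count time from $\tau$, so the holding times are $k=m+i$.

*A reference experiment.* Consider the deterministic input that equals $\theta^*$ for $0\le k<m+n$ and is zero otherwise. Let $\mu_k$ be its noiseless residual, except that we set $\mu_k=0$ at the holding times. Since $h(\theta^*)=h(0)=0$, we have $|\mu_k|\le C\rho^k$ for $0\le k<m$ and $|\mu_k|\le C\rho^{k-m-n}$ for $k\ge m+n$. Hence $\|\mu\|_2\le\|\mu\|_1\le C$.

The reference experiment runs the same rule (3), with two changes. The start is $w_0\sim\mathcal N(w^*,\eta I)$. The conditional mean $\bar z'_k$ of the residual is $Au_i$ at the holding time $m+i$, and $\mu_k$ at all other times.

In this experiment, $u_i$ follows the recursion of Lemma 3 with $\zeta_i=A^{\mathrm T}z_{m+i}$. The component of $z_{m+i}$ orthogonal to the range of $A$ is independent white noise. So, given $\tau$, the holding residuals are independent of the other residuals and within total variation $C\sqrt\eta$ of white noise. Replace them by white noise and apply Lemma 2. The reference residual over the whole frame is then within $C\sqrt\eta+C/\sqrt N\le C\sqrt\eta$ of white noise.

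Also, $u_i-u_0$ is a sum of independent centered vectors with total mean square at most $C\eta$. Doob's inequality gives $\mathbb E'\max_i|w_i|^2\le C\eta$. Hence $\mathsf P'(\max_i|w_i|>\eta^{1/4})\le C\sqrt\eta$.

*Comparison with the true plant.* Both claims follow once the true and reference laws of $(\tau,w_0,z)$ are shown to be within $C\eta^{1/4}$. The seed divergence is $|w^*|^2/(2\eta)\le C\eta$. By Lemma 1, it suffices to prove

$$\mathbb E'\sum_k|H(\theta^k)-\bar z_k'|^2\le C\sqrt\eta. \tag{8}$$

Earlier frames contribute at most $C\rho^{2N}$, so we may set their injections to zero. The projection is nonexpansive, so $|\theta_{m+i}-\theta^*|\le|Bu_i|$. There are four contributions.

(a) *Before holding.* The error is zero for $k<0$, and at most $C|\hat\theta-\theta^*|\le C\eta$ for $0\le k<m$. The contribution is at most $Cm\eta^2$.

(b) *After holding.* Each injection before time $m+n$ differs from the deterministic input by at most $C\sqrt\eta$ in $L^2$, and later injections agree with it. By Minkowski's inequality, the error at $k\ge m+n$ has $L^2$ norm at most $C\sqrt\eta\,\rho^{k-m-n}$. The contribution is at most $C\eta$.

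(c) *Lag during holding.* We bound $H(\theta^k)-h(\theta_k)$ by (2). The increment of the injection is at most $C$ at time $0$, zero at times $1,\dots,m-1$, and at most $C|w_0|$ at time $m$. At a later holding time $m+i+1$ it is at most $C|\zeta_i|/(\eta^{-1}+i+1)$. By Young's convolution inequality, the contribution is at most $C(\rho^{2m}+\eta)$.

(d) *Static error during holding.* The point $\theta^*$ is at distance at least $\eta^{1/4}/2$ from $\partial\mathcal U$. So the projection acts only if $|Bu_i|\ge\eta^{1/4}/2$, and it then moves $\theta^*+Bu_i$ by at most $|Bu_i|$. In all cases it moves this point by at most $C\eta^{-1/4}|u_i|^2$. Taylor's theorem at $\theta^*$ and Lemma 5 give
$$|h(\theta_{m+i})-Au_i|\le C\eta|u_i|+C\eta^{-1/4}|u_i|^2.$$
By Lemma 3, $\sum_{i<n}\mathbb E'|u_i|^2\le C\log n$ and $\sum_i\mathbb E'|u_i|^4\le C\eta$. The contribution is at most $C\eta^2\log n+C\sqrt\eta$.

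Since $m\le j^2$, $\log n\le4j^3$ and $\eta=2^{-j}$, these bounds give (8). ∎

### E. Proof of Theorem 1

*Stealth.* Frame lengths are deterministic. Let $P^{(J)}$ agree with $P$ before epoch $J$ and continue with independent white noise. Replacing one frame at a time shows that, on any finite horizon, $\mathrm{TV}(P,P^{(J)})$ is at most the sum of the expected conditional distances of the frames from white noise. By convexity, conditioning on the full past instead of the past residuals can only increase these terms. Total variation on the infinite record is the supremum over finite horizons. So Lemmas 4–6 give, for $J\ge\max(j_0,a_0)$,
$$\mathrm{TV}(P,P^{(J)})\le\sum_{j\ge J}C2^{-j/4}\le C2^{-J/4}.$$
Since $P^{(j_0)}=P_0$, part 2 follows. Finite-horizon laws have densities, so $P^{(J)}\ll P_0$ for every $J$. Letting $J\to\infty$ gives $P\ll P_0$.

*Optimality.* By the Borel–Cantelli lemma, almost surely every sufficiently late epoch satisfies $\mathcal E$ and $\max_i|w_i|\le\eta^{1/4}$. At a holding time of such an epoch, the last $m$ injections are within $C\eta^{1/4}$ of $\hat\theta$. Assumption 1 and Lemma 5 then give

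$$|\Phi(\theta_k,G(\theta^k))-\Phi^*|\le C2^{-j/4}+\Phi^*_j-\Phi^*. \tag{9}$$

By item 3 of Assumption 3, $\Phi_j^*\to\Phi^*$. At all times the left side of (9) is at most $C$.

Write $N_j$ for the value of $N$ in epoch $j$. Enlarging $a_0$ if needed, a late epoch has at most $C2^{j(4p+5)}N_j\le N_j^{3/2}$ non-holding times. In both schedules $N_{j+1}\le N_j^2$ for $j\ge4$. If $T$ falls in epoch $j+1$, then $T\ge N_j^4$, while only $O(N_j^3)$ earlier times are non-holding. Together with (9), this gives $\mathrm{Gap}_T\to0$.

In part 3, $\Phi_j^*=\Phi^*$ for large $j$. For $T$ in epoch $j+1$, almost surely,
$$\mathrm{Gap}_T=O\Big(N_j^{-1}+N_j^{-4}\sum_{i\le j}N_i^42^{-i/4}+2^{-j/4}\Big)=O(2^{-j/4}).$$
Since $T=O(2^{4a^2(j+1)})$, the rate follows. ∎

### F. Proof of Theorem 2

Here constants depend only on $s$ and $d$. We use repeatedly that
$$\Psi(T)\asymp\sum_{j=0}^J2^{j(d-s)}\quad\text{when }2^{J(s+d)}\asymp T.$$

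**Part 1.** Let $\mathbf K=(K(\bar y_i,\bar y_k))_{i,k<T}$ and $\mathbf b=(b(\bar y_k))_{k<T}$. Let $v_k\le K(0,0)$ be the conditional variance of $\xi(\bar y_k)$ given $o_{<k}$.

By (5), $z_k=o_k-\hat o_k$. Thus $z=Wo$, where $W$ is the unit lower triangular matrix with $W(I+\mathbf K)W^{\mathrm T}=\mathrm{diag}(1+v_k)$. So $z\sim\mathcal N(W\mathbf b,\mathrm{diag}(1+v_k))$, and

$$D(P_b^T\|P_0^T)\le\tfrac12|W\mathbf b|^2+\tfrac14\sum_kv_k^2\le C\,\mathbf b^{\mathrm T}(I+\mathbf K)^{-1}\mathbf b+\tfrac14\sum_kv_k^2. \tag{10}$$

*The mean term.* Let $\|f\|_K^2=\sum_\ell|\hat f(\ell)|^2/\kappa_\ell$. For any real $f$ of finite norm and any $x\in\mathbb R^T$, the Cauchy–Schwarz inequality gives
$$|x^{\mathrm T}\mathbf b|\le\|f\|_K\sqrt{x^{\mathrm T}\mathbf Kx}+\sqrt T\,\|b-f\|_\infty|x|.$$
Taking $x=(I+\mathbf K)^{-1}\mathbf b$ and using Cauchy–Schwarz again yields

$$\mathbf b^{\mathrm T}(I+\mathbf K)^{-1}\mathbf b\le\|f\|_K^2+T\|b-f\|_\infty^2. \tag{11}$$

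Choose $f=\sum_{j\le J}b_j$ with $2^{J(s+d)}\asymp T$. Parseval's identity gives $\|b_j\|_K^2\le C2^{j(d-s)}$, and each frequency occurs in at most three of the $b_j$. Also $T\|b-f\|_\infty^2\le C2^{J(d-s)}$. So (11) is at most $C\Psi(T)$.

*The variance term.* Let $S$ index the $i$ largest of the $v_k$, and let $v_{(i)}$ be the smallest of these. Conditioning only on the earlier observations in $S$ can only increase the variances. Hence
$$i\log(1+v_{(i)})\le\log\det(I+\mathbf K_S)\le\sum_\ell\log(1+i\kappa_\ell)\le Ci^{d/(s+d)}.$$
For the middle step, write $\mathbf K_S=FF^*$ with $F_{k\ell}=\sqrt{\kappa_\ell}\,e^{2\pi\mathrm i\ell\cdot\bar y_k}$. Apply $\det(I+FF^*)=\det(I+F^*F)$ and Hadamard's inequality to finitely many frequencies, and pass to the limit. The last step is an integral comparison.

Since the $v_k$ are bounded, $v_{(i)}\le Ci^{-s/(s+d)}$. Thus $\sum_kv_k^2\le C\Psi(T)$, which proves part 1.

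**Part 2.** Let $\chi$ be smooth, compactly supported in $(0,1)^d$, and equal to $1$ at the center. For a dyadic cube $I$ of side $2^{-j}$, $j\ge0$, let $\chi_I$ be the rescaled copy on $I$. With independent uniform signs $\sigma_I$, put
$$b=\sum_{j\ge0}\delta_j\sum_{I\text{ of side }2^{-j}}\sigma_I\chi_I,\qquad\delta_j=c_02^{-js}.$$
The $M$-th difference of level $j$ is at most $C\delta_j\min\{1,(2^j|t|)^M\}$. These bounds sum to at most $Cc_0|t|^s$. So $b\in\mathcal B_s$ for all signs if $c_0\le1/2$ is small enough.

The trajectory $\bar y^\circ$ visits the centers of the cubes, level by level in a fixed order. It stays $n_j=\lfloor1/(2\delta_j)\rfloor$ steps at each center of level $j$. At such a center, all finer bumps and all other bumps of level $j$ vanish. Thus $\sigma_I$ has no influence on anything before the visit to $I$. For a cube of level $j$, define
$$S_I=\delta_j\sum_{k\text{ in the visit to }I}\Big(\sigma_Iz_k+\frac{z_k^2-1}2\Big).$$
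The first term detects a bump that is left uncancelled. The second detects the energy spent on learning it.

*Under attack.* Condition on the seed, the earlier residuals and the signs of the earlier cubes. Write $\delta,n,\sigma$ for $\delta_j,n_j,\sigma_I$. During the visit $z_k=\sigma\delta+\gamma_k+e_k$, where $\gamma_k$ is $c_k$ plus the coarser bumps. It is a function of the preceding residuals of the visit, and this function does not depend on $\sigma$.

Let $\mathbb E_\circ$ refer to the model $z_k=\gamma_k+e_k$. The likelihood ratio of the true model to this one is $\exp(\sigma\delta\sum_k(z_k-\gamma_k)-n\delta^2/2)$. Averaging over $\sigma$ gives
$$\mathbb E\,e^{-S_I}=e^{-n\delta^2/2}\,\mathbb E_\circ\Big[\cosh\Big(\delta\sum_k\gamma_k\Big)\prod_ke^{-\delta(z_k^2-1)/2}\Big].$$
Since $\cosh x\le e^{x^2/2}$ and $n\delta\le1/2$, the hyperbolic cosine is at most $\prod_ke^{\delta\gamma_k^2/4}$. For each step,
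$$\mathbb E_\circ\big[e^{\delta\gamma_k^2/4-\delta(z_k^2-1)/2}\,\big|\,z_{<k}\big]=\frac{e^{\delta/2}}{\sqrt{1+\delta}}\exp\Big(\frac{\delta\gamma_k^2}4-\frac{\delta\gamma_k^2}{2(1+\delta)}\Big)\le e^{\delta^2/4}.$$
So the conditional expectation of $e^{-S_I}$ is at most $e^{-n\delta^2/4}$.

Let $S^J$ be the sum of the $S_I$ over the levels $j\le J$. Put
$$V_J=\sum_{j\le J}2^{jd}n_j\delta_j^2\asymp\sum_{j\le J}2^{j(d-s)},\qquad E_J=\{S^J\ge V_J/8\}.$$
Iterating over the cubes gives $\mathbb E\,e^{-S^J}\le e^{-V_J/4}$. By Markov's inequality,

$$\mathbb E_b\,P_b(E_J^c)\le e^{-V_J/8}. \tag{12}$$

*Without attack.* For $0\le x\le1/2$ and $e\sim\mathcal N(0,1)$,
$$\mathbb E\exp\Big(x\Big(\pm e+\frac{e^2-1}2\Big)\Big)=\frac{\exp\big(-\frac x2+\frac{x^2}{2(1-x)}\big)}{\sqrt{1-x}}\le \exp(2x^2).$$
Take $x=\delta_j/32$. Chernoff's bound gives, for every choice of signs,

$$P_0(E_J)\le e^{-V_J/512}. \tag{13}$$

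Level $J$ ends at a time of order $2^{J(s+d)}$. Let $J$ be the last level completed by time $T$. If there is none, the claim is trivial. Otherwise $V_J\asymp\Psi(T)$, and data processing gives
$$D(P_b^T\|P_0^T)\ge P_b(E_J)\log\frac1{P_0(E_J)}-\log2.$$
By (12) and (13), the average of the right side over $b$ is at least $V_J/512-C$. This proves part 2.

**Part 3.** Let $s>d$, and suppose the adversary holds an estimate $\hat b\in\mathcal B_s$. It subtracts $\hat b(\bar y_k)$ at the sensor and runs (5) on the remaining plant $b-\hat b$, with covariance $\lambda K$, where $0<\lambda\le1$. Use (10), and (11) with $f=b-\hat b$. Uniformly in $T$ and in the trajectory, the divergence is at most

$$\frac C\lambda\|b-\hat b\|_K^2+C\sum_{i\ge1}\min\{\lambda^2,i^{-2s/(s+d)}\}. \tag{14}$$

The series tends to zero with $\lambda$. Fix $\lambda$ so that the second term is at most $\varepsilon^2/9$.

The tails $\|\sum_{j>J}b_j\|_K$ tend to zero uniformly on $\mathcal B_s$, and this class is equicontinuous. Hence there are a finite grid and a tolerance $\delta>0$ with the following property: if $b,\hat b\in\mathcal B_s$ differ by at most $2\delta$ on the grid, the first term of (14) is at most $\varepsilon^2/9$.

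In the preamble, the adversary sets $c_k=0$ and rests at the point $0$, except for one-step visits to the grid points. It uses enough visits that all sample means are within $\delta/2$ of $b$ with probability at least $1-\varepsilon/3$. From a fixed finite $\delta/2$-net of $\mathcal B_s$ in the uniform norm, it picks $\hat b$ within $\delta$ of these means, if there is one.

Each visit is placed at a secret uniform time in its own frame of length $N$. By Lemma 2, the preamble is within $\varepsilon/3$ of white noise for large $N$. On the event of accurate estimates, (14) and Pinsker's inequality bound the conditional distance of the remaining record by $\varepsilon/3$. The total is at most $\varepsilon$.

**Part 4.** Use the random $b$ of part 2. If $s\le d$, then $V_J\ge cJ$. Let the detector raise an alarm at the first $J\ge J_0$ for which $E_J$ occurs. By (13), its lifetime false alarm probability is at most $\alpha$ when $J_0$ is large. By (12), the probability that it never raises an alarm, averaged over $b$, is zero.

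If there is a preamble, replace its residuals by independent white noise. For each $b$, this changes the joint law of the seed and the residuals to an equivalent law. In the new experiment the preamble can be regarded as part of the seed, so the preceding argument applies. Events of probability one are the same under both laws. ∎

### G. Proof of Theorem 3

Work on the space of pairs $(\omega,z)$. On this space, $\theta_k$ and $\bar z_k^\beta=H_\beta(\theta^k)$ are functions of $(\omega,z_{<k})$ that the detector can compute. Let $\mathbb Q$ be the law under which $z$ is white and independent of $\omega$. The likelihood ratio of $\mathbb P_\beta$ to $\mathbb Q$ on the first $T$ steps is
$$\Lambda_T^\beta=\exp\sum_{k<T}\Big(\langle\bar z_k^\beta,z_k\rangle-\tfrac12|\bar z_k^\beta|^2\Big).$$
Raise an alarm when $\Lambda_T^\beta\ge1/\alpha$. By the maximal inequality for nonnegative martingales, the lifetime false alarm probability is at most $\alpha$.

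Let $F_\beta$ be the event that no alarm is raised. For an event $E$ determined by the seed and the first $T$ steps,
$$\mathbb P_\beta(E\cap F_\beta)\le\mathbb P_\beta\big(E\cap\{\Lambda_T^\beta<1/\alpha\}\big)\le\mathbb Q(E)/\alpha.$$
By the monotone class theorem, $\mathbb P_\beta(E\cap F_\beta)\le\mathbb Q(E)/\alpha$ for every event $E$.

Under $\mathbb P_\beta$ we have $\log\Lambda_T^\beta=\sum_{k<T}\langle\bar z_k^\beta,e_k\rangle+\frac12\sum_{k<T}|\bar z_k^\beta|^2$. By the strong law for martingales, this tends to infinity almost surely on $\{\sum_k|\bar z_k^\beta|^2=\infty\}$. So, up to a $\mathbb P_\beta$-null set, the event in the theorem is $F_\beta\cap E_\beta$, where
$$E_\beta=\Big\{\sum_k|\bar z_k^\beta|^2<\infty,\ \sum_k|\psi(\theta_k)|^2=\infty\Big\}.$$
Since $\bar z_k^\beta-\bar z_k^{\beta'}=(\beta-\beta')\psi(\theta_k)$, the events $E_\beta$ are pairwise disjoint. Therefore
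$$\sum_\beta\mathbb P_\beta(F_\beta\cap E_\beta)\le\frac1\alpha\sum_\beta\mathbb Q(E_\beta)\le\frac1\alpha. \qquad ∎$$
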